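\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem*{Assumption}{LWE assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ls}{\lambda_{\mathrm{stat}}}
\newcommand{\lc}{\lambda_{\mathrm{comp}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Succ}{Succ}

\begin{document}
\title{A statistical--computational gap in vector-valued regression, assuming hardness of learning with errors}
\author{Claude}
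\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local polynomial regression estimates an $m$-th derivative of a $\C^k$ function $f:\RR^d\to\RR^D$ at a point at the rate $n^{-r}$, where $r=\frac{k-m}{2k+d}$. Aizenbud and Sober showed that, for spherically symmetric noise of bounded total variance, the bound does not depend on $D$. We ask how much can be gained by knowing the noise law. We answer this for uniform design and the noise density proportional to $e^{-D\|z\|^2/2}(1+\gamma\cos(\omega\|z\|^2))$, where $\gamma>0$ is an arbitrarily small constant, $D\le n^{2k/(2k+d)}$, $\omega\ge D$, and both $D$ and $\omega$ grow polynomially in $n$.

The wavelength $\lambda=\sqrt D/\omega$ has three regimes, whose boundaries we locate up to arbitrarily small powers of $n$. Below $(D/n)^{k/d}$, a linear estimator is asymptotically minimax. Above this value the minimax rate is $(D\lambda^2/n)^r$, and above $n^{-k/(2k+d)}$ that rate is attained in polynomial time. Between the two values, if learning with errors is hard for polynomial-size circuits, no polynomial-time estimator improves on the worst-case error of the linear estimator by any fixed factor. Under this assumption, the exponent of local polynomial regression can thus be the best available in polynomial time while the minimax exponent is arbitrarily close to the noiseless one, $\frac{k-m}{d}$.
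\end{abstract}

\section{Introduction}

A basic task of non-parametric statistics is to recover the value or a derivative of a smooth function from noisy samples. We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where $Y=f(X)+Z$, the function $f:\RR^d\to\RR^D$ is of class $\C^k$, and $Z$ is centred noise. The quantity of interest is
\[
T(f)=L[f](0)\in\RR^D,\qquad L=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha,\qquad m<k .
\]
Let $\Pi$ be the space of polynomials from $\RR^d$ to $\RR^D$ of degree at most $k-1$. Local polynomial regression with bandwidth $h$ computes
\begin{equation}\label{eq:LP}
\pi^*=\argmin_{\pi\in\Pi}\sum_{i:\ \|x_i\|\le h}\|y_i-\pi(x_i)\|^2
\end{equation}
and reports $T(\pi^*)$.

For $D=1$, Stone \cite{Stone} proved that this estimator attains the optimal rate $n^{-r}$, $r=\frac{k-m}{2k+d}$. Aizenbud and Sober \cite{AS} treated the regime $D\gg d$. They obtained the same rate, free of $D$, for a class of noise laws that contains the spherically symmetric laws of bounded total variance. The rate cannot be improved over the whole class, which contains the Gaussian. For an individual noise law there may be much room, since \eqref{eq:LP} makes no use of the shape of the noise. For instance, scalar errors with a sharp endpoint allow faster rates \cite{HVK,JMR}. In location estimation, Gupta, Lee, Price and Valiant \cite{GLPV} considered a Gaussian density with a fine sawtooth added to it. The sawtooth is useless until the sample mean resolves a single tooth, and then it reduces the error greatly. Gupta, Lee and Price \cite{GLP} gave high-dimensional upper bounds of this kind, by applying a Newton step to an estimate of the mean.

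In this work we show that, when the target dimension is large, the room for improvement can be almost as large as without noise, and yet be entirely out of reach of efficient algorithms. The second half of this statement assumes the hardness of learning with errors (LWE), a standard assumption of lattice cryptography \cite{Regev}. Our noise is a radial version of the sawtooth example. With $\varphi$ the density of $N(0,I_D/D)$, its density is
\begin{equation}\label{eq:p}
p(z)=c_\omega^{-1}\,\varphi(z)\bigl(1+\gamma\cos(\omega\|z\|^2)\bigr),
\end{equation}
where $c_\omega$ is the normalising constant. The amplitude $\gamma$ is fixed, and $D$ and $\omega$ grow with $n$. A shift of length $\lambda=\sqrt D/\omega$ changes the phase of the ripple by about one radian, so we call $\lambda$ the wavelength. There are two thresholds,
\begin{equation}\label{eq:thresholds}
\ls=(D/n)^{k/d}\qquad\text{and}\qquad \lc=n^{-k/(2k+d)} .
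\end{equation}
In the parameter range of Section \ref{sec:assumptions}, the ripple becomes statistically useful when $\lambda$ exceeds $\ls$. If $D$ is at least a small power of $n$ and LWE is hard, it becomes useful to polynomial-time estimators exactly when $\lambda$ exceeds $\lc$, the accuracy of \eqref{eq:LP}. Both thresholds are located up to arbitrarily small powers of $n$. Between them, local polynomial regression is polynomially suboptimal, but its rate is optimal among efficient estimators. Moreover, a linear estimator has the optimal constant among them. This holds for all $d$, $k$ and $m$, including $d=1$.

Periodic structure is a known source of hardness. Continuous LWE \cite{BRST,GVV} gives lower bounds for Gaussian mixtures and for periodic neurons \cite{SZB}, and we borrow from \cite{BRST} the use of rejection sampling to imprint such structure on a Gaussian. For linear regression with high-dimensional covariates, statistical query lower bounds based on discrete Gaussian noise were proved in \cite{DGKLP}; see also \cite{CS}. These problems involve a hidden direction in a high-dimensional input. In ours the covariate may be a single number, and the noise law is known and has no preferred direction. We are not aware of an earlier computational lower bound for regression over a classical smoothness class with fixed $d$ and known noise law.

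The main difficulty is to find a place for the LWE secret. A constant shift of $f$ is not enough to reach $\lc$, since averaging estimates it to within $n^{-1/2}\ll\lc$. The hidden perturbation must vary with $x$ and be smooth, which ties neighbouring windows together, and it enters the phase quadratically. We add to $f$ a small smooth Gaussian field, and take as the secret the signs of blocks of coordinates of its \emph{posterior residual}. These signs are independent of the Gaussian observations. They also leave the norm of the residual unchanged, so the phase is exactly affine in them. One secret then covers the whole domain.

\section{Algorithm description}

The estimators that exploit the ripple apply \eqref{eq:LP} repeatedly to transformed responses. Put
\[
\nu=\sqrt D\,\lambda=\frac D\omega,\qquad
\psi(z)=\frac{\nu}{\gamma}\,z\,\sin(\omega\|z\|^2),\qquad
h_0=n^{-\frac1{2k+d}},\qquad h_*=\Bigl(\frac{\nu^2}{n}\Bigr)^{\frac1{2k+d}} .
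\]
If a polynomial $\pi$ is much closer to $f$ than one wavelength, then $\pi(X)+\psi(Y-\pi(X))$ is a nearly unbiased measurement of $f(X)$ with noise of size $\nu$ (Lemma \ref{lem:moments}). Algorithm \ref{alg:fast} obtains the first such $\pi$ from ordinary local polynomial regression. It runs in polynomial time, as the number of rounds $t_0$ is a constant, specified in Section \ref{sec:rate}. If the minimiser in \eqref{eq:LP} is not unique, we use the zero polynomial.

\begin{algorithm}[H]
\caption{Refined local polynomial regression}\label{alg:fast}
\begin{algorithmic}[1]
\State {\bfseries Input:} $\{(x_i,y_i)\}_{i=1}^n\subset\RR^d\times\RR^D$. {\bfseries Output:} an estimate of $T(f)$.
\State Form disjoint batches $0,\dots,t_0$, each of $\lfloor n/(t_0+1)\rfloor$ samples.
\State Let $\pi_0$ be the fit \eqref{eq:LP} to batch $0$, with bandwidth $h_0$.
\For{$t=1,\dots,t_0$}
\State In batch $t$, replace $y_i$ by $\pi_{t-1}(x_i)+\psi(y_i-\pi_{t-1}(x_i))$.
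\State Let $\pi_t$ be the fit \eqref{eq:LP} to these responses, with bandwidth $h_*$.
\EndFor
\State\Return $T(\pi_{t_0})$.
\end{algorithmic}
\end{algorithm}

When $\lambda\ll\lc$ this starting point is too coarse, and Algorithm \ref{alg:slow} replaces it by an exhaustive search. We write $|g|_h=\sup_{\|x\|\le h}\|g(x)\|$.

\begin{algorithm}[H]
\caption{Exhaustive search followed by refinement}\label{alg:slow}
\begin{algorithmic}[1]
\State {\bfseries Input, output and batches:} as in Algorithm \ref{alg:fast}.
\State Let $\mathcal N$ be a smallest $h_*^k$-net of $\{\pi\in\Pi:|\pi|_{h_*}\le2\}$ in the norm $|\cdot|_{h_*}$.
\State Let $\pi_0\in\mathcal N$ maximise $\sum\cos(\omega\|y_i-\pi(x_i)\|^2)$, the sum being over the samples of batch $0$ with $\|x_i\|\le h_*$.
\State Run the loop of Algorithm \ref{alg:fast}.
\State\Return $T(\pi_{t_0})$.
\end{algorithmic}
\end{algorithm}

\section{Main Result}

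The density \eqref{eq:p} is positive, analytic and spherically symmetric. For $\gamma\le1/2$ we have $c_\omega\ge1/2$, and so $p\le3\varphi$. Consequently
\begin{equation}\label{eq:cov}
\EE Z=0,\qquad \|\cov(Z)\|_{op}\le 3/D,\qquad \bigl|\EE\|Z\|^2-1\bigr|\le3\sqrt{2/D}.
\end{equation}
In particular, it satisfies the condition $\|\cov(Z)\|_{op}\le\sqrt{c/D}$ of \cite{AS}. In the range below $c_\omega\to1$, so the ratio $p/\varphi$ lies within $\gamma+o(1)$ of one everywhere.

\subsection{Sampling assumptions and notations}\label{sec:assumptions}

Fix integers $d\ge1$ and $0\le m<k$, an operator $L$ of order exactly $m$, and constants $\gamma\in(0,1/2]$ and $\delta>0$. The covariate $X$ is uniform on $\Omega=[-\frac12,\frac12]^d$. The noise $Z$ is independent of $X$ and has the known density \eqref{eq:p}. The function $f$ belongs to
\[
\FF_D=\Bigl\{f\in\C^k(\Omega,\RR^D):\ \|f\|_{\C^k}:=\max_{|\alpha|\le k}\sup_{x\in\Omega}\|\partial^\alpha f(x)\|\le1\Bigr\}.
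\]
Limits are taken as $n\to\infty$, with integers $D=D_n$ and $\omega=\omega_n$ satisfying
\begin{equation}\label{eq:range}
\ln^6n\le D\le n^{\frac{2k}{2k+d}},\qquad D\le\omega\le n^{\OO(1)} .
\end{equation}
The upper bound on $D$ is equivalent to $\ls\le\lc$, and the lower bound on $\omega$ to $\nu\le1$. The letters $c,C$ denote positive constants that do not depend on $n$, $D$, $\omega$ or $f$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. A matrix $A$ has rows $A_i$ and entries $A[i,j]$.

An estimator has \emph{size} $N$ if it is a randomised Boolean circuit with $N$ gates, applied to the data rounded to at most $N$ binary places. Every polynomial-time estimator has polynomial size.

The problem $\mathrm{LWE}(\kappa,M)$ is to distinguish between two laws for $M$ pairs $(a_i,b_i)$. Under both, the $a_i$ are independent and uniform on $[0,1)^\kappa$. Under the \emph{null} law the $b_i$ are uniform on $[0,1)$, independently of each other and of the $a_i$. Under the \emph{planted} law
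\[
b_i=\langle a_i,s\rangle+e_i \bmod 1,
\]
where $s$ is uniform on $\{\pm1\}^\kappa$ and $e_i\sim N(0,1/100)$, all independent. The \emph{advantage} of a test is the difference between its acceptance probabilities under the two laws.

\begin{Assumption}
If $M$ is polynomially bounded in $\kappa$, every family of polynomial-size circuits has advantage $o(1)$ for $\mathrm{LWE}(\kappa,M)$ as $\kappa\to\infty$.
\end{Assumption}

This is the only form we use. It is implied by the usual decisional LWE assumption, with polynomial modulus and against polynomial-size circuits. Micciancio \cite{Mic} passes to secrets in $\{\pm1\}^\kappa$, Gupte, Vafa and Vaikuntanathan \cite{GVV} make the errors and samples continuous, and the noise level can be raised by adding noise. The usual assumption is in turn supported by Regev's quantum reduction from worst-case lattice problems \cite{Regev}.

\subsection{The main theorems}

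The first theorem describes what the ripple makes possible.

\begin{Theorem}\label{thm:rate}
Under the assumptions of Section \ref{sec:assumptions}, the following hold.
\begin{enumerate}
\item[(a)] If $\lambda\ge n^\delta\ls$, then for every $\varepsilon>0$ there is $C$ such that, for large $n$, the output $\widehat T_n$ of Algorithm \ref{alg:slow} satisfies
\[
\sup_{f\in\FF_D}\Pr\bigl(\|\widehat T_n-T(f)\|>C(D\lambda^2/n)^r\bigr)\le\varepsilon .
\]
\item[(b)] If $\lambda\ge n^\delta\lc$, the same bound holds for Algorithm \ref{alg:fast}.
\item[(c)] For large $n$, every estimator satisfies
\[
\sup_{f\in\FF_D}\Pr\bigl(\|\widehat T_n-T(f)\|\ge c(D\lambda^2/n)^r\bigr)\ge1/7 .
\]
\end{enumerate}
\end{Theorem}

Our main theorem shows that neither threshold can be lowered by a power of $n$, the second under the LWE assumption. Its benchmark is defined by scalar functions, and depends on neither $D$ nor $\omega$:
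\begin{equation}\label{eq:rho}
\rho_n^2=\sup_{u\in\FF_1}\frac{T(u)^2}{1+n\|u\|_2^2}.
\end{equation}
For $\eta\in(0,1)$, the probability with which an estimator is guaranteed to beat the benchmark by the factor $1-\eta$ is
\[
\Succ_\eta(\widehat T_n)=\inf_{f\in\FF_D}\Pr\bigl(\|\widehat T_n-T(f)\|\le(1-\eta)\rho_n\bigr).
\]

\begin{Theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:assumptions}, the following hold for every fixed $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] We have $cn^{-r}\le\rho_n\le Cn^{-r}$. There is an estimator of polynomial size, linear in $y_1,\dots,y_n$ up to rounding, with
\[
\sup_{f\in\FF_D}\EE\|\widehat T_n-T(f)\|^2\le(1+o(1))\rho_n^2 .
\]
\item[(b)] If $\lambda\le n^{-\delta}\lc$, $D\ge n^\delta$ and the LWE assumption holds, then $\Succ_\eta(\widehat T_n)\to0$ for every sequence of estimators of polynomial size.
\item[(c)] If $\lambda\le n^{-\delta}\ls$, then $\Succ_\eta(\widehat T_n)\to0$ for every sequence of estimators.
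\end{enumerate}
\end{Theorem}

Only part (b) is conditional. It rests on the following unconditional reduction.

\begin{Lemma}\label{lem:reduction}
Under the assumptions of Section \ref{sec:assumptions}, fix $\eta\in(0,1)$ and let $\kappa=\kappa_n$ be an integer with
\begin{equation}\label{eq:kappa}
1\le\kappa\le\frac{\min\{D,(\lc/\lambda)^2\}}{\ln^4n}.
\end{equation}
For every estimator $\widehat T_n$ of size $N$ there is a circuit of size polynomial in $n$ and $N$ whose advantage for $\mathrm{LWE}(\kappa,5n)$ is at least $\Succ_\eta(\widehat T_n)-o(1)$.
\end{Lemma}

Theorem \ref{thm:main}(b) follows by taking $\kappa=\lfloor n^{\delta/2}\rfloor$. The lemma also trades a stronger assumption for a smaller dimension. Suppose that, for some $\beta>0$, the advantage is still $o(1)$ when the size and the number of samples are at most $\exp(\kappa^\beta)$. Taking $\kappa=\lceil\ln^{2/\beta}n\rceil$ shows that (b) then holds as soon as $D$ exceeds a fixed power of $\ln n$.

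At $\lambda=n^\delta\ls$ the minimax rate of Theorem \ref{thm:rate} equals $n^{2r\delta}(D/n)^{(k-m)/d}$. When $\delta$ is small and $D$ is a small power of $n$, its exponent is close to $(k-m)/d$. Our last statement shows that, apart from the factor $n^{2r\delta}$, no density bounded by $3\varphi$ leaves more room for improvement.

\begin{Proposition}\label{prop:extremal}
In the setting of Section \ref{sec:assumptions}, replace $p$ by any centred density bounded by $3\varphi$. For large $n$, every estimator satisfies
\[
\sup_{f\in\FF_D}\Pr\bigl(\|\widehat T_n-T(f)\|\ge c(D/n)^{(k-m)/d}\bigr)\ge1/2 .
\]
\end{Proposition}

\section{Proofs}

We write $W_n=\OO_p(\beta_n)$ if for each $\varepsilon>0$ there is $C$ such that $\Pr(|W_n|>C\beta_n)\le\varepsilon$ for large $n$, uniformly in $f\in\FF_D$. ``With high probability'' means with probability $1-o(1)$.

Let $f_k$ be the Taylor polynomial of $f$ at $0$ of degree $k-1$, so that $T(f_k)=T(f)$. Let $\EE_h$ denote expectation conditional on $\|X\|\le h$. For $h\le1/2$, $f\in\FF_D$ and $\pi\in\Pi$,
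\begin{equation}\label{eq:poly}
|f-f_k|_h\le Ch^k,\qquad |\pi|_h^2\le C\,\EE_h\|\pi(X)\|^2,\qquad \|T(\pi)\|\le Ch^{-m}|\pi|_h .
\end{equation}
For $D=1$ these follow from Taylor's theorem and the equivalence of norms on polynomials. Projecting on unit vectors gives them for all $D$, with the same constants.

Choose $\alpha$ with $|\alpha|=m$ and $c_\alpha\ne0$. Fix a smooth scalar function $\chi$, supported in the unit ball, that equals a non-zero multiple of $x^\alpha$ near $0$ and has all derivatives of order at most $k$ bounded by one. For $h\le1/2$, the bump $\chi_h(x)=h^k\chi(x/h)$ satisfies
\begin{equation}\label{eq:bump}
\chi_h\in\FF_1,\qquad |T(\chi_h)|\ge ch^{k-m},\qquad \|\chi_h\|_2^2\le Ch^{2k+d}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

We use Lemmas \ref{lem:moments} and \ref{lem:LP}, which are proved at the end of this subsection. Put
\[
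\epsilon_D=5^{-D/4},\qquad \delta'=\frac{\delta d}{3(2k+d)},\qquad
\zeta=\frac{h_*^k}{\lambda}=\sqrt{\frac{D}{nh_*^d}}=\Bigl(\frac{\ls}{\lambda}\Bigr)^{\frac d{2k+d}},
\]
and let $t_0$ be the least positive integer with $3^{t_0}\delta'\ge1/2$. In both (a) and (b) we have $\lambda\ge n^\delta\ls$. Hence, for large $n$,
\begin{equation}\label{eq:zeta}
\epsilon_D\le n^{-1/2}\le\zeta\le n^{-3\delta'},\qquad n^{-1/d}\le h_*\le h_0,\qquad nh_*^d\to\infty .
\end{equation}
Write $\Delta_t=|\pi_t-f|_{h_*}$. We first show that both algorithms start from
\begin{equation}\label{eq:start}
\Delta_0=\OO_p(\lambda n^{-\delta'}).
\end{equation}

\paragraph{The start of Algorithm \ref{alg:fast}.}
By Lemma \ref{lem:LP}, \eqref{eq:cov} and \eqref{eq:poly}, we have $\Delta_0\le|\pi_0-f|_{h_0}=\OO_p(h_0^k)$. In case (b), $h_0^k=\lc\le\lambda n^{-\delta}$, which gives \eqref{eq:start}.

\paragraph{The start of Algorithm \ref{alg:slow}.}
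For $\pi\in\Pi$ put
\[
q_\pi(x)=\|f(x)-\pi(x)\|^2/\lambda^2,\qquad \mu(\pi)=\EE_h\cos(\omega\|Y-\pi(X)\|^2),
\]
with $h=h_*$ throughout this paragraph. By Lemma \ref{lem:moments},
\[
\mu(\pi)=\frac\gamma2\,\EE_h\bigl[e^{-2q_\pi}\cos(\nu q_\pi)\bigr]+\OO(\epsilon_D).
\]
The space $\Pi$ has dimension at most $CD$, so the volume bound for nets gives $|\mathcal N|\le(1+4h^{-k})^{CD}\le n^{C'D}$. With high probability at least $cnh^d$ samples of batch $0$ have $\|x_i\|\le h$. Condition on which samples these are. By Hoeffding's inequality and a union bound, with high probability their average of $\cos(\omega\|y_i-\pi(x_i)\|^2)$ is within $C\zeta\sqrt{\ln n}$ of $\mu(\pi)$ for all $\pi\in\mathcal N$.

Some $\pi\in\mathcal N$ is within $h^k$ of $f_k$. It has $q_\pi\le C\zeta^2$ on the window, and so $\mu(\pi)\ge\gamma/2-C\zeta$. Thus $\mu(\pi_0)\ge\gamma/2-C\zeta\sqrt{\ln n}$. Since $1-e^{-2q}\cos(\nu q)\ge\frac12\min\{1,q\}$ for $q\geq 0$, we obtain $\EE_h\min\{1,q_{\pi_0}\}\le C\zeta\sqrt{\ln n}$. As $|f-f_k|_h\le C\zeta\lambda$, the polynomial $\tilde\pi=f_k-\pi_0$ satisfies
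\begin{align*}
C\zeta\sqrt{\ln n}\ \ge\ \EE_h\min\Bigl\{1,\frac{\|\tilde\pi(X)\|^2}{\lambda^2}\Bigr\}
&\ge\min\Bigl\{1,\frac{|\tilde\pi|_h^2}{\lambda^2}\Bigr\}\frac{\EE_h\|\tilde\pi(X)\|^2}{|\tilde\pi|_h^2}\\
&\ge c\min\Bigl\{1,\frac{|\tilde\pi|_h^2}{\lambda^2}\Bigr\},
\end{align*}
unless $\tilde\pi=0$. The left side tends to zero. Therefore $\Delta_0\le C\lambda(\zeta^2\ln n)^{1/4}$ with high probability, and \eqref{eq:start} follows from \eqref{eq:zeta}.

\paragraph{Refinement.}
Condition on batches $0,\dots,t-1$, and suppose that $\Delta_{t-1}\le1$. At $X=x$ the transformed response is $\pi_{t-1}(x)+\psi(Z+v)$, with $v=f(x)-\pi_{t-1}(x)$. For $\|x\|\le h_*$, Lemma \ref{lem:moments} shows that its mean is within $C(\Delta_{t-1}^3/\lambda^2+\epsilon_D\Delta_{t-1})$ of $f(x)$. Its total variance is at most $(\nu/\gamma)^2\EE\|Z+v\|^2\le C\nu^2$. Since $\nu/\sqrt{nh_*^d}=h_*^k$, Lemma \ref{lem:LP} yields
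\[
\Delta_t=\OO_p(1)\bigl(h_*^k+\Delta_{t-1}^3/\lambda^2+\epsilon_D\Delta_{t-1}\bigr).
\]
By \eqref{eq:zeta}, $\epsilon_D\lambda\le h_*^k\le\lambda\to0$. Induction from \eqref{eq:start} now gives $\Delta_t=\OO_p(h_*^k+\lambda n^{-3^t\delta'})$ for $t\le t_0$. As $\lambda n^{-1/2}\le h_*^k$, we have $\Delta_{t_0}=\OO_p(h_*^k)$. By \eqref{eq:poly} the final error is $\OO_p(h_*^{k-m})$, and $h_*^{k-m}=(D\lambda^2/n)^r$. This proves (a) and (b).

\paragraph{The lower bound.}
We have $|\partial_1\ln p(z)|\le(D+2\omega)|z[1]|\le3\omega|z[1]|$. By \eqref{eq:cov} and spherical symmetry, the Fisher information of $p$ in any direction is at most $27/\lambda^2$. Integrating along a segment,
\begin{equation}\label{eq:hell}
\int\bigl(\sqrt{p(z-v)}-\sqrt{p(z)}\bigr)^2dz\le7\|v\|^2/\lambda^2 .
\end{equation}
We apply Assouad's argument to $f_\sigma=c_1\chi_{h_*}\sigma/\sqrt D\in\FF_D$, where $\sigma$ is uniform on $\{\pm1\}^D$ and $c_1\le1$. If two sign vectors differ in one place, the squared Hellinger distance between the laws of the samples is at most $28c_1^2n\|\chi_{h_*}\|_2^2/(D\lambda^2)\le Cc_1^2$. For small $c_1$ their total variation distance is therefore at most $1/2$.

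Guess $\sigma$ from the signs of the coordinates of $\widehat T_n/T(\chi_{h_*})$. Each guess is wrong with probability at least $1/4$. So with probability at least $1/7$, at least $D/8$ guesses are wrong. On this event the error is at least $c_1|T(\chi_{h_*})|/\sqrt8$, which proves (c).\qed

\begin{Lemma}\label{lem:moments}
For $v\in\RR^D$ and $q=\|v\|^2/\lambda^2$,
\[
\Bigl|\EE\cos(\omega\|Z+v\|^2)-\frac\gamma2e^{-2q}\cos(\nu q)\Bigr|\le C\epsilon_D,\qquad
\|\EE\psi(Z+v)-v\|\le C(q+\epsilon_D)\|v\| .
\]
\end{Lemma}
\begin{proof}
Let $G\sim N(0,I_D/D)$. For $t\ge D$ and $b\in\RR^D$, Gaussian integration gives
\begin{align*}
\EE e^{\ii t\|G+b\|^2}&=(1-2\ii t/D)^{-D/2}\exp\Bigl(\frac{\ii t\|b\|^2}{1-2\ii t/D}\Bigr),\\
\EE(G+b)e^{\ii t\|G+b\|^2}&=\frac{b}{1-2\ii t/D}\,\EE e^{\ii t\|G+b\|^2}.
\end{align*}
The exponent has non-positive real part, so these are bounded by $\epsilon_D$ and $\epsilon_D\|b\|$. In particular $c_\omega=1+\OO(\epsilon_D)$. Since $\omega\|v\|^2=\nu q$, the product $e^{\ii\omega\|G+v\|^2}(1+\gamma\cos(\omega\|G\|^2))$ equals
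\[
e^{\ii\omega\|G+v\|^2}+\frac\gamma2e^{2\ii\omega\|G+v/2\|^2+\ii\nu q/2}+\frac\gamma2e^{2\ii\omega\langle G,v\rangle+\ii\nu q}.
\]
The first two terms have mean $\OO(\epsilon_D)$, and mean $\OO(\epsilon_D\|v\|)$ after multiplication by $G+v$. The corresponding means of the third term are $\frac\gamma2e^{-2q+\ii\nu q}$ and $\frac\gamma2(1+2\ii/\nu)e^{-2q+\ii\nu q}v$. The real part of the scalar identity is the first claim. The imaginary part of the vector identity gives
\[
\EE\psi(Z+v)=e^{-2q}\Bigl(\cos(\nu q)+\frac\nu2\sin(\nu q)\Bigr)v+\OO(\epsilon_D\|v\|).
\]
The coefficient of $v$ is one at $q=0$, and has bounded derivative on $q\ge0$ because $\nu\le1$.
\end{proof}

The next lemma is the bias and variance estimate of \cite{Stone,AS}, in the form that we need.

\begin{Lemma}\label{lem:LP}
Let $\pi^*$ be the fit \eqref{eq:LP}, with $h\le1/2$, to $n'$ independent copies of $(X,W)$. Suppose that $\|\EE(W|X=x)-f_k(x)\|\le b$ and $\tr\cov(W|X=x)\le\sigma^2$ whenever $\|x\|\le h$. Then for $t>0$,
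\[
\Pr\Bigl(|\pi^*-f_k|_h>C\bigl(b+t\sigma/\sqrt{n'h^d}\bigr)\Bigr)\le\frac1{t^2}+\frac C{n'h^d}.
\]
\end{Lemma}
\begin{proof}
Take a basis of the scalar polynomials of degree at most $k-1$ that is orthonormal for $\EE_h$. Its elements are bounded by $C$ on the window. Let $\mathcal X$ be the design matrix of the samples in the window. By Chebyshev's inequality, outside an event of probability $C/(n'h^d)$, this matrix has at most $Cn'h^d$ rows and $\mathcal X^T\mathcal X\succeq cn'h^dI$.

The coefficient matrix of $\pi^*-f_k$ is $(\mathcal X^T\mathcal X)^{-1}\mathcal X^T$ times the matrix with rows $W_i-f_k(x_i)$. Split these rows into conditional means and centred parts. The means contribute at most $Cb$ in Frobenius norm. The contribution of the centred parts has conditional mean square at most $\sigma^2\tr(\mathcal X^T\mathcal X)^{-1}\le C\sigma^2/(n'h^d)$. Markov's inequality and \eqref{eq:poly} finish the proof.
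\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Taking $u=\chi_{h_0}$ in \eqref{eq:rho} gives $\rho_n\ge cn^{-r}$. Conversely, by \eqref{eq:poly}, every $u\in\FF_1$ satisfies
\[
|T(u)|\le Ch_0^{-m}\bigl(h_0^{-d/2}\|u\|_2+h_0^k\bigr)=Cn^{-r}\bigl(\sqrt n\|u\|_2+1\bigr).
\]

The weights of the estimator come from the usual duality argument for linear functionals; compare \cite{Donoho}. In $L^2(\Omega)\times\RR$, the convex set $\{(u,T(u)):u\in\FF_1\}$ is disjoint from the open convex set $\{(v,t):t>\rho_n(1+n\|v\|_2^2)^{1/2}\}$. A separating hyperplane cannot be vertical, because the second set projects onto all of $L^2(\Omega)$. So there are $w\in L^2(\Omega)$ and $b\in\RR$ with
\[
T(u)\le b+\langle w,u\rangle\quad(u\in\FF_1),\qquad
b+\langle w,v\rangle\le\rho_n(1+n\|v\|_2^2)^{1/2}\quad(v\in L^2(\Omega)).
\]
By the symmetry of $\FF_1$, the first inequality gives $|T(u)-\langle w,u\rangle|\le b$. Optimising over $v$ in the second gives $b^2+\|w\|_2^2/n\le\rho_n^2$.

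Replace $w$ by its averages over cubes of side $1/n$, so that it can be stored in a table of polynomial size. This does not increase $\|w\|_2$, and it changes $\langle w,u\rangle$ by at most $d\|w\|_2/n=o(\rho_n)$. Projecting on unit vectors, we get $\|T(f)-\int wf\|\le b+o(\rho_n)$ for all $f\in\FF_D$.

Let $n'=n-\lceil\sqrt n\rceil$. From the last $n-n'$ samples, form $\hat f$ by averaging the responses in each cube of side $1/\lceil\ln n\rceil$, with value zero on empty cubes. As $f$ is bounded and Lipschitz and $\EE\|Z\|^2\le3$, we have $\sup_x\EE\|\hat f(x)-f(x)\|^2=o(1)$, uniformly on $\FF_D$. The estimator
\[
\widehat T_n=\int_\Omega w\hat f+\frac1{n'}\sum_{i\le n'}w(x_i)\bigl(y_i-\hat f(x_i)\bigr)
\]
is linear in the responses. Given $\hat f$ its mean is $\int wf$, so by \eqref{eq:cov} its total variance is at most
\[
\frac1{n'}\int_\Omega w(x)^2\bigl(\EE\|Z\|^2+\EE\|\hat f(x)-f(x)\|^2\bigr)dx\le(1+o(1))\frac{\|w\|_2^2}{n}.
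\]
Adding the squared bias proves the claim.\qed

\subsection{A masked experiment}\label{sec:mask}

Lemma \ref{lem:reduction} and Theorem \ref{thm:main}(c) use the same construction, at different scales. Its parameters are a width $h$, with $1/h$ an integer, and a height $\tau>0$, such that for large $n$
\begin{equation}\label{eq:maskpar}
h\le h_0,\qquad nh^d\ge\ln^2n,\qquad \tau=o(h^k).
\end{equation}
Divide $\Omega$ into $J=h^{-d}\le n$ cubes of side $h$, with centres $z_j$. Fix a piecewise polynomial $\C^k$ function $\phi:\RR^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. The \emph{mask} is
\[
g(x)=\tau\sum_{j=1}^J\phi\Bigl(\frac{x-z_j}h\Bigr)\theta_j,\qquad \theta_j\sim N(0,I_D/D)\ \text{independent}.
\]
At each $x$ at most $2^d$ terms are non-zero, and $\max_j\|\theta_j\|\le2$ with high probability. Hence, with high probability,
\begin{equation}\label{eq:gsmall}
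\|g\|_{\C^k}\le C\tau h^{-k}=o(1),\qquad \|T(g)\|\le C\tau h^{-m}=o(\rho_n).
\end{equation}

Let $M=5n$. For $i\le M$, draw independently $X_i$ uniform on $\Omega$ and $G_i\sim N(0,I_D/D)$, and put $V_i=g(X_i)+G_i$. Given all these variables, draw independent signs $B_i\in\{\pm1\}$ with mean
\begin{equation}\label{eq:B}
\gamma\cos(\omega\|G_i\|^2).
\end{equation}
From now on $X,G,V,B$ denote the arrays of all $M$ values. Let $\PP$ be the law of $(X,V,B)$. Let $\QQ$ be the law obtained by replacing $B$ with fair signs, independent of everything else. The samples with $B_i=1$ have rippled noise under $\PP$ and Gaussian noise under $\QQ$. This turns a good estimator into a test.

\paragraph{The test.}
Choose $u\in\FF_1$ with $T(u)^2\ge(1-1/n)\rho_n^2(1+n\|u\|_2^2)$, and put $t=1-\eta/4$. Given $(X,V,B)$, draw an independent $\xi\sim N(0,t^2I_D/D)$. Retain the first $n$ indices with $B_i=1$, and reject if there are fewer. Apply $\widehat T_n$ to the retained pairs $(X_i,\,u(X_i)\xi+V_i)$. Accept if
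\[
\|\widehat T_n-T(u)\xi\|\le(1-\eta/2)\rho_n .
\]

\begin{Lemma}\label{lem:test}
The test accepts with probability at least $\Succ_\eta(\widehat T_n)-o(1)$ under $\PP$, and with probability $o(1)$ under $\QQ$. The $o(1)$ terms do not depend on the estimator.
\end{Lemma}
\begin{proof}
Under both laws the $B_i$ are i.i.d.\ with $\Pr(B_i=1)\ge1/4$, so $n$ indices are retained with high probability.

Under $\PP$, the triples $(X_i,G_i,B_i)$ are i.i.d.\ and independent of $(g,\xi)$. Given $B_i=1$, the variable $X_i$ is uniform, and $G_i$ is independent of it with density $p$. So, given $(g,\xi,B)$, the estimator receives a sample from our model with $f=u\xi+g$. With high probability $\|\xi\|\le1-\eta/8$ and \eqref{eq:gsmall} holds. Then $f\in\FF_D$ and $\|T(f)-T(u)\xi\|=o(\rho_n)$, which proves the first claim.

Under $\QQ$ we use a Gaussian prior computation in the manner of Pinsker \cite{Pinsker}. Let $\Gamma$ be the sum of $u(X_i)^2$ over the retained indices. Its mean is $n\|u\|_2^2$ and its variance is at most $n\|u\|_2^2\|u\|_\infty^2$. Since $u$ is bounded and Lipschitz, $\|u\|_2^2\ge c\|u\|_\infty^{d+2}$. Therefore
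\[
\frac{\operatorname{Var}\Gamma}{(1+n\|u\|_2^2)^2}\le\min\Bigl\{\|u\|_\infty^2,\frac C{n\|u\|_\infty^d}\Bigr\}\le Cn^{-2/(d+2)},
\]
and $1+\Gamma\le(1+o(1))(1+n\|u\|_2^2)$ with high probability.

Condition on $X$, $B$, $g$, the input of the estimator and its random bits. The noise is Gaussian, so the posterior law of $T(u)\xi$ is normal with covariance $\sigma^2I_D/D$, where with high probability
\[
\sigma^2=\frac{t^2T(u)^2}{1+t^2\Gamma}\ge(1-o(1))\,t^2\rho_n^2 .
\]
Among balls of a given radius, the one centred at the mean has the largest posterior probability. The test therefore accepts with probability at most
\[
\Pr\Bigl(\|G_1\|\le\frac{1-\eta/2}{1-\eta/4}+o(1)\Bigr)+o(1),
\]
which tends to zero because $\|G_1\|\to1$ in probability.
\end{proof}

It remains to show that $\PP$ and $\QQ$ cannot be told apart. For this we describe $\PP$ differently.

\paragraph{The posterior residual.}
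Let $\Phi[i,j]=\tau\phi((X_i-z_j)/h)$ and $K=\Phi\Phi^T$. Every row of $\Phi$ has an entry equal to $\tau$, and has sum at most $2^d\tau$. Call $X$ \emph{good} if each cube $z_j+(-h,h)^d$ contains at most $2M(2h)^d$ of the $X_i$. By Chernoff's bound and \eqref{eq:maskpar}, $X$ is good with high probability. The squared operator norm of $\Phi$ is at most its largest row sum times its largest column sum. So for good $X$,
\begin{equation}\label{eq:K}
K[i,i]\ge\tau^2,\qquad \|K\|_{op}\le C\tau^2nh^d=o(1).
\end{equation}

Regard $V$ and $G$ as $M\times D$ matrices, and define
\[
R=(I+K)^{-1}V,\qquad F=R-G,\qquad \Sigma=K(I+K)^{-1}.
\]
Given $X$, the $D$ pairs of corresponding columns of $V$ and $G$ are i.i.d.\ centred Gaussian vectors. The covariances within a pair are $(I+K)/D$ and $I/D$, and the cross-covariance is $I/D$. Thus $R=\EE(G|X,V)$, and $F_i$ is $g(X_i)$ minus its posterior mean. It follows that, given $X$,
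\begin{equation}\label{eq:RF}
\begin{gathered}
R\text{ and }F\text{ are independent, with i.i.d.\ columns}\\
N\bigl(0,(I+K)^{-1}/D\bigr)\text{ and }N(0,\Sigma/D)\text{ respectively}.
\end{gathered}
\end{equation}
The original variables are $V=(I+K)R$ and $G=R-F$. For good $X$ and large $n$, \eqref{eq:K} gives
\begin{equation}\label{eq:order}
(I+K)^{-1}\succeq I/2,\qquad K/2\preceq\Sigma\preceq K,\qquad \Sigma[i,i]\ge\tau^2/2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:reduction}}

Take $h=1/\lceil1/h_0\rceil$ and $\tau=h^k/\ln n$. Then \eqref{eq:maskpar} holds and $\tau\ge c\lc/\ln n$. We construct a randomised map from instances of $\mathrm{LWE}(\kappa,M)$ to triples $(X,V,B)$. It sends the planted law to $\PP$ and the null law to $\QQ$, each up to $o(1)$ in total variation. Composing it with the test of Lemma \ref{lem:test} gives the required advantage. We argue first in exact arithmetic.

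\paragraph{Step 1: the secret.}
Split the $D$ columns into $\kappa$ blocks, each of size at least $D/(2\kappa)$. Let $F^{(l)}$ agree with $F$ on block $l$ and vanish elsewhere. For $s\in\{\pm1\}^\kappa$ put $F^s=\sum_ls[l]F^{(l)}$. By \eqref{eq:RF}, the triples $(X,R,F^s)$ and $(X,R,F)$ have the same law. So for each fixed $s$, we obtain $\PP$ by setting $V=(I+K)R$ and drawing $B_i$ with mean $\gamma\cos(\omega\|R_i-F_i^s\|^2)$. Since $\|F_i^s\|=\|F_i\|$,
\begin{equation}\label{eq:phase}
\omega\|R_i-F_i^s\|^2=\omega(\|R_i\|^2+\|F_i\|^2)-2\pi\langle A_i,s\rangle,\qquad
A[i,l]:=\frac\omega\pi\langle R_i,F_i^{(l)}\rangle .
\end{equation}

\paragraph{Step 2: $A$ is nearly uniform modulo one.}
Given $X$, the variable $D\|F_i^{(l)}\|^2/\Sigma[i,i]$ is chi-squared with at least $D/(2\kappa)\ge\frac12\ln^4n$ degrees of freedom. There are $M\kappa\le5n^2$ such variables. With high probability each is at least half its mean, and so by \eqref{eq:order},
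\begin{equation}\label{eq:goodF}
X\text{ is good and }\|F_i^{(l)}\|^2\ge\frac{\tau^2}{8\kappa}\text{ for all }i,l .
\end{equation}
For good $X$, \eqref{eq:order} lets us write $R=R'+U$. Here $U$ has i.i.d.\ $N(0,1/(4D))$ entries, the columns of $R'$ are i.i.d.\ $N(0,((I+K)^{-1}-I/4)/D)$, and $F,R',U$ are independent given $X$.

Condition on $(X,F,R')$ satisfying \eqref{eq:goodF}. The entries $A[i,l]$ depend on disjoint sets of entries of $U$. They are therefore independent normal variables, with variances
\[
\sigma_{il}^2=\frac{\|F_i^{(l)}\|^2}{4\pi^2\lambda^2}\ge\frac{\tau^2}{32\pi^2\kappa\lambda^2}\ge c\ln^2n,
\]
where we used \eqref{eq:kappa}. By its Fourier series, the density of $A[i,l]\bmod1$ differs from one by at most $2\sum_{j\ge1}e^{-2\pi^2j^2\sigma_{il}^2}\le n^{-3}$, for large $n$. Hence the conditional law of $A\bmod1$ is within $5/n$ of uniform in total variation.

\paragraph{Step 3: the map.}
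Given $(a_i,b_i)_{i\le M}$, proceed as follows.
\begin{enumerate}
\item Draw $(X,F,R')$ as above. If \eqref{eq:goodF} fails, return an arbitrary triple.
\item Draw $U$ from its conditional law given $(X,F,R')$ and $A_i\equiv a_i\pmod1$ for all $i$. Explicitly, draw $A[i,l]$ from $a_i[l]+\mathbb Z$ with weights proportional to its normal density. This determines the component of $U_i$ along $F_i^{(l)}$. The components orthogonal to all $F_i^{(l)}$ keep their Gaussian law.
\item Put $R=R'+U$ and $V=(I+K)R$. Draw independent signs $B_i$ with mean
\begin{equation}\label{eq:Bsim}
\gamma e^{\pi^2/50}\cos\bigl(\omega(\|R_i\|^2+\|F_i\|^2)-2\pi b_i\bigr),
\end{equation}
and return $(X,V,B)$. This is possible because $\gamma e^{\pi^2/50}<1$.
\end{enumerate}
The simulated triple $(X,F,R)$ is a function of the $a_i$ and of fresh randomness. By Step 2, its law is within $o(1)$ of the true law.

Under the null law the $b_i$ are uniform and independent of this triple. Averaging \eqref{eq:Bsim} over them shows that the $B_i$ are independent fair signs, so the output is within $o(1)$ of $\QQ$.

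Under the planted law, $s$ and the $e_i$ are independent of this triple. As $s$ is an integer vector, $b_i\equiv\langle A_i,s\rangle+e_i\pmod1$. Moreover $\EE\cos(\vartheta-2\pi e_i)=e^{-\pi^2/50}\cos\vartheta$ for every real $\vartheta$. By \eqref{eq:phase}, given $(X,F,R,s)$ the $B_i$ are independent with mean $\gamma\cos(\omega\|R_i-F_i^s\|^2)$. By Step 1, the output is within $o(1)$ of $\PP$.

\paragraph{Step 4: finite precision.}
The discretisation is of the usual kind; compare \cite{MaWu}. The circuit stores $\rho_n$, $T(u)$, and a table of $u$ on a grid fine enough to give uniform error $\lambda/n$. The table has polynomial size, since $u$ is Lipschitz and $\omega\le n^{\OO(1)}$. Using it in place of $u$ changes the law of the estimator's input by $o(1)$ in total variation, given $g$ and $\xi$ with $\|\xi\|\le1$. Under $\PP$ this follows from \eqref{eq:hell}. Under $\QQ$ it follows from the same inequality for $\varphi$, whose Fisher information is $D\le\lambda^{-2}$.

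The matrix $F$ can be drawn by running the masked experiment once. The other matrices that are inverted, or whose square roots are taken, have spectrum in $[1/4,2]$. The norms by which we divide are bounded below in \eqref{eq:goodF}. With high probability all variances are polynomially bounded, so each draw from $a_i[l]+\mathbb Z$ can be truncated to polynomially many points. Thus all continuous quantities, including the probabilities of the discrete draws, can be computed to $P$ binary places with a number of gates polynomial in $n$ and $P$.

Finally, under $\PP$ and $\QQ$ each coordinate of the $M$ candidate data points is uniform, or conditionally normal with variance at least $1/D$. For $P=N+n$, with high probability none is within $2^{-P}$ of a rounding boundary or a boundary of the table. The acceptance threshold has slack of order $\rho_n$ in both parts of Lemma \ref{lem:test}. So finite precision costs $o(1)$ in advantage.\qed

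\subsection{Proof of Theorem \ref{thm:main}(c)}

By Lemma \ref{lem:test}, it suffices to choose a mask for which $\PP$ and $\QQ$ are within $o(1)$ in total variation. Take
\[
1/h=\bigl\lceil(n\ln^3n/D)^{1/d}\bigr\rceil,\qquad \tau=\lambda\ln n .
\]
Then $nh^d$ is of order $D/\ln^3n$, and \eqref{eq:maskpar} follows from \eqref{eq:range} and $\lambda\le n^{-\delta}\ls$. Fix a good $X$. By \eqref{eq:K} and \eqref{eq:order}, for large $n$,
\begin{equation}\label{eq:Sigsmall}
\|\Sigma\|_{op}\le CD\lambda^2/\ln n\le D\lambda^2/4 .
\end{equation}

We use a second moment computation, in the spirit of the leftover hash lemma. Put $\vartheta_i=\omega\|R_i-F_i\|^2$. Given $X$, the matrices $V$ and $R$ determine each other. By \eqref{eq:B} and \eqref{eq:RF}, the density of $\PP$ with respect to $\QQ$ is $\EE_F\prod_i(1+\gamma B_i\cos\vartheta_i)$. Products of distinct fair signs are orthonormal, so the conditional chi-squared divergence equals
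\begin{equation}\label{eq:chi}
\sum_{\emptyset\ne S\subset\{1,\dots,M\}}\gamma^{2|S|}\,\EE_R\Bigl(\EE_F\prod_{i\in S}\cos\vartheta_i\Bigr)^2 .
\end{equation}
The product of cosines is the average of $\exp(\ii\sum_{i\in S}\sigma_i\vartheta_i)$ over $\sigma\in\{\pm1\}^S$. Let $F'$ be an independent copy of $F$, and put $\vartheta_i'=\omega\|R_i-F_i'\|^2$. By Jensen's inequality, the expectation in \eqref{eq:chi} is at most
\[
\max_\sigma\EE\exp\Bigl(\ii\sum_{i\in S}\sigma_i(\vartheta_i-\vartheta_i')\Bigr).
\]
The difference $\vartheta_i-\vartheta_i'=\omega(\|F_i\|^2-\|F_i'\|^2)-2\omega\langle R_i,F_i-F_i'\rangle$ is affine in $R$. Integrate over $R$ first, using $(I+K)^{-1}\succeq I/2$. Writing $\Sigma_S$ for the principal submatrix indexed by $S$, we bound the last display by
\begin{align*}
\EE\exp\Bigl(-\frac1{\lambda^2}\sum_{i\in S}\|F_i-F_i'\|^2\Bigr)
&=\det\Bigl(I+\frac{4\Sigma_S}{D\lambda^2}\Bigr)^{-D/2}\\
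&\le\exp\Bigl(-\frac{\tr\Sigma_S}{\lambda^2}\Bigr)\le\exp\Bigl(-\frac{|S|\ln^2n}2\Bigr).
\end{align*}
Here we used \eqref{eq:Sigsmall}, the inequality $\ln(1+x)\ge x/2$ on $[0,1]$, and \eqref{eq:order}. So \eqref{eq:chi} is at most $(1+e^{-(\ln^2n)/2})^M-1=o(1)$, uniformly over good $X$. Since $X$ is good with high probability, the total variation distance tends to zero.\qed

\subsection{Proof of Proposition \ref{prop:extremal}}

Let $h=(c_1D/n)^{1/d}$ with $c_1\le1$. By \eqref{eq:range}, $nh^{2k+d}\le c_1$. Consider $f=\chi_h\xi$, where $\xi$ ranges over $2^D$ points of the unit ball at mutual distances at least $1/2$. Such points exist by comparison of volumes.

As $Z$ is centred with density at most $3\varphi$, the Kullback--Leibler divergence of the law of $Z+v$ from $\varphi$ is at most $\ln3+D\|v\|^2/2$. Take the reference model in which $Y$ has density $\varphi$ when $\|X\|\le h$, and has the law of $Z$ otherwise. For each $\xi$, the divergence of the law of the sample from this model is at most
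\[
Cnh^d+nD\|\chi_h\|_2^2/2\le Cc_1D .
\]
For small $c_1$ this is at most $(D\ln2)/4$. By Fano's inequality, every guess of $\xi$ is wrong with probability at least $1/2$ for some $\xi$. On that event for the nearest-point guess, the estimation error is at least $|T(\chi_h)|/4$, and \eqref{eq:bump} completes the proof.\qed

\section{A Worked Example}

Consider the value at $0$ of a twice differentiable curve, so that $d=1$, $k=2$ and $m=0$. Take $D=\lceil n^{1/4}\rceil$, $\gamma=1/100$ and $\omega=\lceil n^a\rceil$ for a fixed $a\ge1/4$. Local polynomial regression has error $\OO_p(n^{-2/5})$ for every $a$. Theorems \ref{thm:rate} and \ref{thm:main} give the following rates.

\begin{center}
\begin{tabular}{c|c|c}
frequency exponent & minimax rate & best polynomial-time rate\\ \hline
$1/4\le a<21/40$ & $n^{-(4a+1)/5}$ & $n^{-(4a+1)/5}$\\
$21/40<a<13/8$ & $n^{-(4a+1)/5}$ & $n^{-2/5}$ (assuming LWE)\\
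$a>13/8$ & $n^{-2/5}$ & $n^{-2/5}$
\end{tabular}
\end{center}

For $\omega=n$, a one per cent ripple on the Gaussian density lowers the minimax rate from $n^{-2/5}$ to $n^{-1}$. Under the LWE assumption, the best worst-case root mean square error of polynomial-size estimators remains $(1+o(1))\rho_n$, which is of order $n^{-2/5}$.

\end{document}
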